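# Neural Networks without Spurious Valleys: A Classification of Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

The square loss of a linear network has no spurious local minimum, whatever the data. We determine which other architectures admit such a guarantee. Consider an arbitrary continuously parametrized feature map of width $k$, followed by a trainable linear layer with more than $k$ outputs. Suppose that the square loss never has a spurious valley, or that it always has a global minimum and no other local minimum. We prove that the network is then equivalent to a *partitioned linear network*: the input space is cut into finitely many fixed parts, and on each part the model is a two-layer linear network on fixed features, with a skip connection. Conversely, these networks have both properties. No assumption is made on depth, activation, weight sharing or smoothness. For the cross-entropy loss with at least $k+2$ classes, the only model that never has a spurious valley is logistic regression on frozen features.

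## 1 Introduction

Linear networks are the basic example of a nonconvex training problem with a benign landscape. Baldi & Hornik (1989) showed that their local minima are global under invertibility assumptions. Zhou & Liang (2018) found the analytical forms of all their critical points, and used them to prove the same property for one hidden layer with no assumption on the data or the dimensions. They also observed that a ReLU network is linear on certain cones of parameters, and that it can nevertheless have a spurious local minimum.

This contrast raises the question of where the boundary lies. Many particular nonlinear networks are now known to have bad landscapes on some data. A list of counterexamples, however, leaves open the possibility that a better activation, normalization or pattern of shared weights would restore a guarantee for all data.

We answer the question for all architectures with a linear last layer at once. Up to reparametrization, a guarantee for all data holds only for networks assembled from the linear networks that Zhou & Liang solved.

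### Our Contribution

1) For the square loss, we classify the architectures that have no spurious valley on any data set (Theorem 2). They are equivalent to partitioned linear networks. Every other architecture of width $k$ already fails with $k+1$ outputs.

2) We prove the underlying classification on each fixed set of inputs (Theorem 1). It gives the exact width at which shallow networks with a nonnegative activation become free of spurious valleys. We also show that the condition on the number of outputs cannot be dropped.

3) For the cross-entropy loss with at least $k+2$ classes, we show that every architecture that can learn features has a spurious valley on some data set (Theorem 3).

### Related Work

**Benign landscapes:** Kawaguchi (2016) extended the result of Baldi & Hornik to deep linear networks. Venturi et al. (2019) and Lejay et al. (2026) constructed paths to global minimizers of linear networks along which the loss does not increase. Venturi et al. also excluded spurious valleys for shallow networks whose width reaches the dimension of the span of all possible units. Trager et al. (2020) traced the behavior of linear networks to the geometry of matrices of bounded rank, and showed that it can fail for other convex losses. We prove a converse to these positive results.

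**Spurious minima and valleys:** Bad local minima were constructed for various activations by Zhou & Liang (2018), Yun et al. (2019) and Ding et al. (2022). Venturi et al. (2019) constructed valleys for shallow networks with nonnegative activations. Closest to our setting is Christof (2021), who treats general conic models. Under expressiveness and non-realizability assumptions, he shows that either some labels have infinitely many best approximations, or spurious minima or basins exist. The first alternative occurs for low-rank approximation, so that argument does not identify the benign models. To our knowledge, no classification was known.

**Geometric tools:** Our hypothesis is a weighted form of the spherical two-piece property of Banchoff (1970). Passing to the set of minimizers and perturbing is the top-set method of that theory (Kuiper, 1984). We also use the theorem of Bunt and Motzkin on nearest points (Motzkin, 1935). The condition $Z\Lambda Z\in\mathcal T$ in Lemma 5 is the one that defines inner ideals of Jordan pairs (Loos, 1975).

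**Notation:** For a finite set $S$, matrices in $\mathbb R^{q\times S}$ have columns indexed by $S$, and $F_B$ is the submatrix with columns in $B\subset S$. We regard $\mathbb R^B$ as a coordinate subspace of $\mathbb R^S$, with standard basis $\delta_x$. The row space and pseudoinverse of $F$ are $\operatorname{row}F$ and $F^\dagger$. The Frobenius norm is $\|F\|$. For weights $c\in(0,\infty)^S$, we write $\|F\|_c^2=\sum_xc_x|F_x|^2$.

## 2 Partitioned Linear Neural Networks

An *architecture of width $k\ge1$* on an input set $\mathcal X$ is a family of feature maps $h_\theta:\mathcal X\to\mathbb R^k$. The parameter $\theta$ ranges over a nonempty topological space $\Theta$, and we require only that $\theta\mapsto h_\theta(x)$ be continuous for each $x$. With $q$ outputs, the network computes $Ah_\theta(x)$, where $A\in\mathbb R^{q\times k}$. An output bias counts as a constant feature.

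A data set consists of inputs $X=(x_1,\dots,x_m)$, which may repeat, and labels $Y\in\mathbb R^{q\times m}$. The square loss is
$$\mathcal L(A,\theta)=\tfrac12\|Ah_\theta(X)-Y\|^2 .$$

A *spurious valley* is a nonempty set $\mathcal V$ that is open and closed in some sublevel set $\{\mathcal L<\alpha\}$ and satisfies $\inf_{\mathcal V}\mathcal L>\inf\mathcal L$. It is an open set of initial points from which no continuous descent path can approach the optimal value. For a given $q$, we consider two properties of an architecture.

- **(V)** For every data set, $\mathcal L$ has no spurious valley.
- **(M)** For every data set, $\mathcal L$ has a global minimizer, and every local minimizer is global.

A *partitioned linear network* is specified by a partition $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_s$, integers $r_j\ge0$, and linear spaces $E_j\subset V_j$ of functions vanishing outside $\mathcal X_j$, with $\dim E_j<\infty$. For each $j$, its features are a fixed basis of $E_j$ and $r_j$ trainable functions that range freely over $V_j$. The space $V_j$ carries the topology of pointwise convergence. If $V_j$ and $E_j$ have finite bases $\phi_j$ and $\psi_j$, the network is
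$$f(x)=A_jW_j\phi_j(x)+C_j\psi_j(x)\qquad\text{for }x\in\mathcal X_j, \tag{1}$$
where $A_j,W_j,C_j$ are trained and $W_j$ has $r_j$ rows.

**Proposition 1 (Landscape of partitioned linear networks).** *For every $q$, a partitioned linear network has properties (V) and (M).*

This follows from known results. Once $C_j$ is eliminated, the loss on each part is that of a linear network with possibly singular data matrices, whose critical points are given by Zhou & Liang (2018). The models that they obtain on their ReLU cones also have the form (1), with one part for the active samples and one for the inactive samples.

## 3 General Neural Networks with the Square Loss

For a finite set $S\subset\mathcal X$, define the *output set*
$$\mathcal F(S)=\overline{\{Ah_\theta(S):A\in\mathbb R^{q\times k},\ \theta\in\Theta\}}\subset\mathbb R^{q\times S}.$$
Two architectures are *equivalent* if they have the same output set for every $S$. An output set is invariant under left multiplication, and its members have rank at most $k$. Repeating inputs turns the loss into a weighted distance on this set.

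**Theorem 1 (Characterization of output sets).** *Let $\mathcal F\subset\mathbb R^{q\times S}$ be nonempty and closed. Suppose that $G\mathcal F\subset\mathcal F$ for all $G\in\mathbb R^{q\times q}$, and that every member of $\mathcal F$ has rank less than $q$. The following are equivalent.*

1. *For all weights $c$ and all $Y$, every local minimizer of $\|F-Y\|_c^2$ on $\mathcal F$ is global.*
2. *There are a partition $S=\bigcup_jS_j$, subspaces $E_j\subset V_j\subset\mathbb R^{S_j}$ and integers $r_j\ge0$ such that*
$$\mathcal F=\Big\{F:\ \operatorname{row}F_{S_j}\subset V_j\ \text{ and }\ \dim\big((\operatorname{row}F_{S_j}+E_j)/E_j\big)\le r_j\ \text{ for all }j\Big\}. \tag{2}$$

The set $\mathcal F$ is not assumed to be smooth or algebraic. The landscape property alone forces it to be cut out by linear equations and rank bounds. Letting $S$ vary gives our main result.

**Theorem 2 (Characterization of architectures).** *Let $q>k$. An architecture of width $k$ that has property (V) or property (M) is equivalent to a partitioned linear network of width at most $k$.*

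*Moreover, if $\mathcal F(S)$ does not have the form (2), then there are inputs from $S$ and a nonempty open set of labels for which $\mathcal L$ has a spurious valley.*

Together with Proposition 1, this identifies exactly which families of output sets admit a parametrization that is benign for all data.

The conclusion simplifies for the usual architectures. Suppose that $\Theta=\mathbb R^p$ and that the features are built from semialgebraic functions and exponentials, as in ReLU, tanh and softmax attention networks. By o-minimality (Wilkie, 1996; van den Dries, 1998), the closure of $\{a^\top h_\theta(S)\}$ has dimension at most $p+k$. The spaces $V_j$ can therefore be taken finite-dimensional, and the equivalent network is literally (1). If the features are analytic in $x$ on a connected open domain, one part suffices, because nonzero analytic functions cannot have disjoint supports.

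The proof of Theorem 1 has two main steps. First, we represent each feature space by the basis that equals the identity on a set $B$ of inputs. One spare output, together with suitable weights on $B$, lets the data lower the curvature of the loss in a single entry of this basis. This forces the set of attainable bases to be convex, for every $B$. Second, the change from one $B$ to another is nonlinear, and convexity on both sides imposes a quadratic identity whose solutions are the sets (2).

The classification also applies to networks that are benign for scalar labels.

**Proposition 2 (Exact width).** *Let $h_W(x)=\sigma(Wx)$, where $W\in\mathbb R^{k\times d}$ and $\sigma\ge0$ is continuous. For a finite $S\subset\mathbb R^d$, let $D$ be the dimension of the span of the functions $x\mapsto\sigma(w^\top x)$ on $S$. The loss has no spurious valley for all data with inputs in $S$ and all $q$ if and only if $k\ge D$. If $k<D$, a valley occurs with $q=k+1$.*

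Thus the sufficient width of Venturi et al. (2019, Theorem 7) is also necessary. For $\sigma(z)=z^2$, they show that width $2d+1$ suffices with one output. With arbitrarily many outputs, the threshold is exactly $d(d+1)/2$.

The condition $q>k$ holds for autoencoders, for example. It cannot be removed.

**Proposition 3 (An exception at $q=k$).** *Let $\omega$ be a symplectic form on $\mathbb R^4$, and let $\mathcal F\subset\mathbb R^{2\times4}$ consist of the matrices whose rows satisfy $\omega(f_1,f_2)=0$. Then $\mathcal F$ satisfies item 1 of Theorem 1 but not item 2. It is the output set of an architecture with $q=k=2$ that has property (V).*

## 4 General Neural Networks with the Cross-Entropy Loss

Now let $A\in\mathbb R^{n\times k}$ and $y_i\in\{1,\dots,n\}$, and consider
$$\mathcal L_{CE}(A,\theta)=-\sum_{i=1}^m\log\operatorname{softmax}(Ah_\theta(x_i))_{y_i}.$$
An input may appear several times, with different labels.

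**Theorem 3 (Landscape of $\mathcal L_{CE}$).** *Let $n\ge k+2$. If $\mathcal L_{CE}$ has no spurious valley on any data set, then there is $\theta_0$ such that every $h_\theta$ equals $G_\theta h_{\theta_0}$ for some matrix $G_\theta$.*

The network then represents exactly the same functions as logistic regression on the frozen features $h_{\theta_0}$, whose loss is convex. The condition on $n$ holds, for instance, in language models whose vocabulary is much larger than the last hidden layer.

## Conclusion

A landscape guarantee that holds for all data characterizes partitioned linear networks under the square loss, and frozen features under the cross-entropy loss. For any other architecture with a linear last layer, a guarantee must restrict the data or the number of outputs.

These are worst-case statements. They use repeated inputs and do not say how often training enters a valley. We also leave open the classification for a single fixed $q$ with $2\le q\le k$, where Proposition 3 shows that further models appear.

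## References

- P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 1989.
- T. Banchoff. The spherical two-piece property and tight surfaces in spheres. *J. Differential Geometry*, 1970.
- A. Beck and Y. Eldar. Strong duality in nonconvex quadratic optimization with two quadratic constraints. *SIAM J. Optimization*, 2006.
- C. Christof. On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes. *JMLR*, 2021.
- T. Ding, D. Li and R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. *Mathematics of Operations Research*, 2022.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- K. Kawaguchi. Deep learning without poor local minima. *NIPS*, 2016.
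- N. Kuiper. Taut sets in three space are very special. *Topology*, 1984.
- A. Lejay, L. Lenotre and S. Toubra. The thalweg and the loss landscape of deep linear networks without Hessians. arXiv:2611.26671, 2026.
- O. Loos. *Jordan Pairs*. Springer, 1975.
- T. Motzkin. Sur quelques propriétés caractéristiques des ensembles convexes. *Rend. Accad. Naz. Lincei*, 1935.
- M. Trager, K. Kohn and J. Bruna. Pure and spurious critical points: A geometric study of linear networks. *ICLR*, 2020.
- L. Venturi, A. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019. Theorem numbers follow the September 2018 version of arXiv:1802.06384.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.
- C. Yun, S. Sra and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019.
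- Y. Zhou and Y. Liang. Critical points of neural networks: Analytical forms and landscape properties. *ICLR*, 2018. arXiv:1710.11205.

# Supplementary Materials

## Proof of Proposition 1

We use two facts about $\frac12\|AWX-Y\|^2$, valid for all matrices $X,Y$ and all widths. It has a global minimizer, and all its local minimizers are global (Zhou & Liang, 2018, Proposition 2 and Theorem 2). Every point is joined to a global minimizer by a continuous path along which the loss does not increase (Venturi et al., 2019, Theorem 10 and property P.1).

The loss of a partitioned linear network is a sum over the parts, in separate parameters, so we consider one part. Given a parameter point, replace $V_j$ by a finite-dimensional subspace that contains the current features and has the same restriction to the inputs. This does not change the infimum. The loss becomes $\frac12\|AW\Phi+C\Psi-Y\|^2$ for fixed matrices $\Phi,\Psi$.

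Minimization over $C$ is convex and leaves $\frac12\|AW\Phi\Pi-Y\Pi\|^2$, where $\Pi=I-\Psi^\dagger\Psi$. If $C_0$ is optimal for $(A_0,W_0)$, then
$$C_0+(A_0W_0-AW)\Phi\Psi^\dagger$$
is optimal for $(A,W)$ and depends continuously on it. Hence a local minimizer gives a local minimizer of the reduced loss, and (M) follows. For (V), move $C$ linearly to an optimal value and then follow the path for the reduced loss. ∎

## Proof of Theorem 1

Suppose that item 2 holds. Rescaling columns preserves the form (2), so we may take $c=1$. The set $\mathcal F$ is the image of the parameters of a partitioned linear network on $S$. Any preimage of a local minimizer is a local minimizer, so Proposition 1 gives item 1.

For the converse, we need a stable version of a spurious local minimum. Let $g$ be continuous on a locally compact metric space $K$. A *trap* for $g$ is a nonempty, relatively compact, open set $O\subset K$ with
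$$\inf_Kg<\min_{\overline O}g<\min_{\partial O}g,$$
where $\min\emptyset=\infty$. A trap for the restriction of $g$ to an open subset of $K$ is also a trap for $g$.

**Lemma 1.**

*(a) If $g$ has a trap and continuous functions $g_\nu$ converge to $g$ uniformly on compact sets, then $g_\nu$ has a trap for large $\nu$.*

*(b) Let the set $T$ of minimizers of $g$ be nonempty and compact. Let continuous functions $p_\epsilon$ converge to $p$ uniformly on compact sets as $\epsilon\to0$. If $p|_T$ has a trap, then $g+\epsilon p_\epsilon$ has a trap for small $\epsilon>0$.*

*(c) Item 1 holds if and only if no function $\|F-Y\|_c^2$ has a trap on $\mathcal F$.*

*Proof.* (a) The defining inequalities are strict, and they involve only $\overline O$ and one further point.

(b) Assume that $\min g=0$. Let $O\subset T$ be a trap for $p$, let $z$ minimize $p$ on $\overline O$, and let $z'\in T$ satisfy $p(z')<p(z)$. Choose $\alpha$ with $p(z)<\alpha<\min_{\partial O}p$. Then $T\cap\{p\le\alpha\}$ is the disjoint union of two compact sets $T_1\subset O$ and $T_2\subset T\setminus O$.

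Choose a relatively compact open set $O'\subset K$ containing $T_1$, such that $\overline{O'}$ misses $T_2$ and $p>p(z')$ on $\overline{O'}$. Put $g_\epsilon=g+\epsilon p_\epsilon$. For small $\epsilon$, we have $g_\epsilon\ge\epsilon p_\epsilon>g_\epsilon(z')$ on $\overline{O'}$. The compact set $\partial O'\cap\{p\le\alpha\}$ misses $T$, so $g$ is bounded away from zero there. On the rest of $\partial O'$ we have $p>\alpha>p(z)$. Thus $g_\epsilon>g_\epsilon(z)$ on $\partial O'$ for small $\epsilon$, and $O'$ is a trap.

(c) The minimizer in a trap is local and not global. Conversely, let $F_0$ be a local minimizer that is not global. Adding $\epsilon\|F-F_0\|_c^2$ makes it strict, and it stays non-global for small $\epsilon$. A small ball around it is then a trap. The new function equals $(1+\epsilon)\|F-Y'\|_c^2$ plus a constant. ∎

**Lemma 2.** *Let $K\subset\mathbb R^N$ be closed. If no function $|z-y|^2-\gamma z_i^2$ with $y\in\mathbb R^N$, $1\le i\le N$ and $0<\gamma<1$ has a trap on $K$, then $K$ is convex.*

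*Proof.* The Bunt–Motzkin theorem states that a nonempty closed subset of $\mathbb R^N$ is convex if every point has a unique nearest point in it. So if $K$ is not convex, some $y$ has a set $T$ of nearest points on which a coordinate $z_i$ is not constant.

Let $\alpha<\beta$ be the extreme values of $z_i$ on $T$, and put $p=(z_i-\alpha)(\beta+\eta-z_i)$ with $0<\eta<(\beta-\alpha)/4$. Then $\min_Tp=0$. On the closure of $O=\{z\in T:z_i>(\alpha+\beta)/2\}$ the minimum of $p$ is $\eta(\beta-\alpha)$, while $p>(\beta-\alpha)^2/4$ on $\partial O$. Hence $O$ is a trap. By Lemma 1(b), $|z-y|^2+\epsilon p$ has a trap. Up to a constant, this function has the excluded form. ∎

Assume item 1 from now on. Let $\kappa<q$ be the largest rank in $\mathcal F$. The case $\kappa=0$ is trivial, so let $\kappa\ge1$. Let $\mathcal H$ be the set of row spaces of the members of rank $\kappa$. By left invariance, $\mathcal F$ contains every matrix whose rows lie in a member of $\mathcal H$. Taking orthonormal bases shows that $\mathcal H$ is closed in the Grassmannian.

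Given subspaces $E\subset E'$ of dimensions $\kappa-1$ and $\kappa+1$, the $\kappa$-dimensional spaces between them form a *pencil*.

**Lemma 3.** *If $\mathcal H$ contains two members of a pencil, it contains the whole pencil.*

*Proof.* Fix weights $c$. Take a $c$-orthonormal basis $v_1,\dots,v_{\kappa+1}$ of $E'$ such that $v_3,\dots,v_{\kappa+1}$ span $E$. Take orthonormal vectors $u_1,\dots,u_{\kappa+1}\in\mathbb R^q$, and set
$$F_0=2\sum_{i\ge3}u_iv_i^\top,\qquad Y=F_0+u_1v_1^\top+u_2v_2^\top .$$
By the Eckart–Young theorem, the best approximations of $Y$ of rank at most $\kappa$ are
$$F(t)=F_0+(u_1\cos t+u_2\sin t)(v_1\cos t+v_2\sin t)^\top. \tag{3}$$
They form a round circle with angular coordinate $2t$, and their row spaces run through the pencil.

The set $T$ of nearest points to $Y$ in $\mathcal F$ is therefore a closed subset of this circle with at least two points. Suppose it is a proper subset, and let $z\ne z'$ be the endpoints of a complementary arc. Some affine function is nonnegative on $T$ and vanishes there only at $z$ and $z'$. Tilting it slightly in favor of $z'$ produces a trap on $T$ around $z$. Adding an affine function to $\|F-Y\|_c^2$ only changes $Y$ and adds a constant, so Lemma 1(b) contradicts item 1. ∎

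Order $S$, and let $J\in\mathbb R^{q\times\kappa}$ consist of the first $\kappa$ columns of the identity. For $B\subset S$ with $|B|=\kappa$, define the closed set
$$K_B=\{H\in\mathbb R^{\kappa\times S}:H_B=I,\ \operatorname{row}H\in\mathcal H\}.$$
We index the rows of $H$ by $B$. The *chart* $B$ is the open set of subspaces on which restriction to $B$ is an isomorphism onto $\mathbb R^B$. Thus $K_B$ parametrizes the members of $\mathcal H$ in this chart.

**Lemma 4.** *Every $K_B$ is convex.*

*Proof.* The map $(A,H)\mapsto AH$ is a homeomorphism from $\{A\in\mathbb R^{q\times B}:\operatorname{rank}A=\kappa\}\times K_B$ onto the open subset $\{\operatorname{rank}F_B=\kappa\}$ of $\mathcal F$. Its inverse is $F\mapsto(F_B,F_B^\dagger F)$, because ranks in $\mathcal F$ are at most $\kappa$.

Suppose that $K_B$ is not convex. By Lemma 2, some function
$$g(H)=\|H-H^0\|^2-\gamma H_{bx}^2,\qquad b\in B,\quad x\notin B,\quad H^0_B=I,$$
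has a trap $O$ on $K_B$. For large $\lambda$, put weight $\lambda^2/\gamma$ on $b$, weight $\lambda^4$ on the rest of $B$, and weight $1$ elsewhere. Let $C$ be the diagonal matrix of the weights on $B$. Set
$$Y=JH^0+\lambda e_q\delta_x^\top,\qquad A=J+NC^{-1/2},$$
where $e_q$ is the last basis vector of $\mathbb R^q$. Since $q>\kappa$, we have $J^\top e_q=0$. Hence, uniformly for bounded $(N,H)$,
$$\begin{aligned}\|AH-Y\|_c^2-\lambda^2&=\|N\|^2+\|H-H^0\|^2-2\sqrt\gamma\,N_{qb}H_{bx}+O(1/\lambda)\\&=\|N-\sqrt\gamma\,H_{bx}e_q\delta_b^\top\|^2+g(H)+O(1/\lambda).\end{aligned}$$

The limit function has the trap $\{(N,H):H\in O,\ \|N-\sqrt\gamma H_{bx}e_q\delta_b^\top\|<1\}$. This remains a trap when $N$ is restricted to a sufficiently large open ball. For large $\lambda$, the matrix $A$ has rank $\kappa$ throughout that ball, so $(N,H)$ are coordinates on an open subset of $\mathcal F$. Lemma 1(a) now gives a trap for $\|F-Y\|_c^2$, a contradiction. ∎

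Fix $B$ with $K_B\ne\emptyset$. Form a bipartite graph on $S$ by joining $b\in B$ to $x\notin B$ whenever $H_{bx}\ne0$ for some $H\in K_B$. Let $S_j$ be its connected components, and put $B_j=B\cap S_j$.

**Lemma 5.** *The set $K_B$ is an affine space. Its direction space is $\bigoplus_jR_j\otimes\Phi_j$ for some subspaces $R_j\subset\mathbb R^{B_j}$ and $\Phi_j\subset\mathbb R^{S_j\setminus B}$, where $R\otimes\Phi=\operatorname{span}\{a\phi^\top:a\in R,\ \phi\in\Phi\}$.*

*Proof.* Let $\mathcal T$ be the direction space of the affine hull of $K_B$. Its members vanish on the columns in $B$. Choose a generic $H$ in the relative interior of $K_B$, so that $H_{bx}\ne0$ for every edge $bx$. Define the linear space
$$\mathcal M=\{\Lambda\in\mathbb R^{S\times B}:\ Z\Lambda Z\in\mathcal T\text{ for all }Z\in\mathcal T\}.$$
It contains every $\Lambda$ supported on the rows in $B$, since then $Z\Lambda=0$.

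*Step 1: changing the chart.* Let $H_{B'}$ be invertible. Let $\Lambda$ equal $H_{B'}^{-1}$ on the rows in $B'$ and zero elsewhere, so that $H\Lambda=I$. We claim that $\Lambda\in\mathcal M$.

The map $\rho(H')=(H'\Lambda)^{-1}H'$ fixes $H$ and preserves row spaces. Near $H$, it is a diffeomorphism from $\{H'_B=I\}$ to $\{H'\Lambda=I\}$, and it carries $K_B$ to the convex set $K'=H_{B'}K_{B'}$. For $Z\in\mathcal T$,
$$\rho(H+tZ)=H+tZ(I-\Lambda H)-t^2Z\Lambda Z(I-\Lambda H)+O(t^3).$$
Thus $K'$ is a smooth manifold near $H$, with tangent space $\mathcal T(I-\Lambda H)$. By convexity, every chord of $K'$ from $H$ is a tangent vector, so $K'\subset H+\mathcal T(I-\Lambda H)$. The coefficient of $t^2$ therefore lies in $\mathcal T(I-\Lambda H)$.

Right multiplication by $I-\Lambda H$ is injective on matrices that vanish on $B$. Indeed, if $Z'=Z'\Lambda H$ and $Z'_B=0$, then $Z'\Lambda=0$ and so $Z'=0$. It follows that $Z\Lambda Z\in\mathcal T$.

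*Step 2: following paths.* We claim that $\delta_x\delta_b^\top\in\mathcal M$ whenever $b\in B$ and $x\notin B$ lie in the same component. By duality, it suffices to show that $D_{bx}=0$ for every $D\in\mathbb R^{B\times S}$ such that $\operatorname{tr}(D\Lambda)=0$ for all $\Lambda\in\mathcal M$.

Such a matrix satisfies $D_B=0$. By Step 1, every nonzero maximal minor of $H$ has derivative zero in the direction $D$. Since $H_B=I$, the maximal minors are, up to sign, the minors of all sizes of $H_{S\setminus B}$.

We use induction on the distance from $b$ to $x$. Take a shortest path $b=b_1,x_1,b_2,\dots,b_l,x_l=x$. The submatrix of $H$ on these rows and columns is nonzero exactly at the positions $(b_i,x_i)$ and $(b_{i+1},x_i)$. So its determinant is nonzero, and so is the cofactor of its corner $(b_1,x_l)$. Every other position in the submatrix is a pair at smaller distance, where $D$ vanishes by induction. Differentiating the determinant gives $D_{bx}=0$.

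*Step 3: solving the identity.* Every $Z\in\mathcal T$ is a sum of blocks $Z_j$ supported on $B_j\times S_j$. By Step 2, $\mathcal T$ contains $Z_j\Lambda Z_j$ for every $\Lambda$ supported on $S_j\times B_j$. These products are all the matrices whose column and row spaces lie in those of $Z_j$. Hence $\mathcal T$ is the direct sum of its blocks $\mathcal T_j$, and each block is spanned by matrices of rank one.

If nonzero matrices $a\phi^\top$ and $a'\phi'^\top$ lie in $\mathcal T_j$, then so does $a\phi'^\top$. This is immediate if $a,a'$ or $\phi,\phi'$ are parallel. Otherwise, apply the previous paragraph to their sum, which has rank two. Therefore $\mathcal T_j=R_j\otimes\Phi_j$, where $R_j$ and $\Phi_j$ are spanned by the columns and the rows of its members.

*Step 4: filling the affine hull.* If $Z\in\mathcal T$ has rank one, the row spaces of $H+tZ$ are distinct members of one pencil. They lie in $\mathcal H$ for small $t$, and hence for all $t$ by Lemma 3. These directions span $\mathcal T$, so convexity gives $K_B=H+\mathcal T$. ∎

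We now complete the proof. For any $H\in K_B$, set
$$E_j=\{H^\top a:a\in\mathbb R^{B_j},\ a\perp R_j\},\qquad V_j=H^\top\mathbb R^{B_j}+\Phi_j,\qquad r_j=\dim R_j. \tag{4}$$
These do not depend on $H$. Let
$$\mathcal P=\Big\{\bigoplus_jU_j:\ E_j\subset U_j\subset V_j,\ \dim(U_j/E_j)=r_j\Big\}.$$

The members of $\mathcal P$ in the chart $B$ are exactly the row spaces of the matrices in $H+\mathcal T$. Indeed, for a normalized block diagonal basis $H'$, the condition $U_j\subset V_j$ says that the $j$-th block of $H'-H$ has its rows in $\Phi_j$. The condition $E_j\subset U_j$ says that it has its columns in $R_j$.

The set $\mathcal P$ is a product of Grassmannians, hence a connected analytic manifold. Any chart that meets it therefore contains an open dense subset of it. Since $\mathcal H$ is closed, $\mathcal P\subset\mathcal H$.

Next, $\mathcal P$ is open in $\mathcal H$. If another chart $B'$ meets $\mathcal P$, the same construction gives a product $\mathcal P'$ that agrees with $\mathcal H$ in that chart. The two products agree on the overlap of the charts, which is dense in both. Hence $\mathcal P'=\mathcal P$.

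Let $\mathcal F'\subset\mathcal F$ consist of the matrices whose rows lie in some member of $\mathcal P$. This is the closed set on the right of (2). Suppose that $Y^0\in\mathcal F\setminus\mathcal F'$, and take $c=1$. Let $P_0$ be the orthogonal projection onto $E=\bigoplus_jE_j$, and let $P_j$ be the one onto $V_j\cap E_j^\perp$. A nearest point of $\mathcal F'$ to a matrix $Y$ is
$$F=YP_0+\sum_j[YP_j]_{r_j},$$
where $[\,\cdot\,]_r$ denotes a best approximation of rank at most $r$.

We can choose $Y$ arbitrarily close to $Y^0$ so that $F$ has rank $\kappa$. First perturb $Y^0$ so that the summands have ranks $\dim E$ and $r_j$, which add up to $\kappa$. Then multiply each piece $YP_j$ on the left by its own rotation close to the identity. The summands rotate in the same way, and for generic rotations their column spaces are independent, because $\kappa\le q$.

Members of $\mathcal F$ near this $F$ have rank $\kappa$. They lie in $\mathcal F'$ because $\mathcal P$ is open in $\mathcal H$. So $F$ is a local minimizer of the distance to $Y$ on $\mathcal F$. It is not global when $Y$ is close enough to $Y^0$. This contradiction shows that $\mathcal F=\mathcal F'$. ∎

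## Proof of Theorem 2

We first pass from traps to valleys. Suppose that the loss equals $g(Ah_\theta(S))$, where $g$ has a trap $O$ on $\mathcal F(S)$. Choose $\alpha$ with $\min_{\overline O}g<\alpha<\min_{\partial O}g$. The preimage of
$$O\cap\{g<\alpha\}=\overline O\cap\{g<\alpha\}$$
is open and closed in $\{\mathcal L<\alpha\}$. The attained outputs are dense in $\mathcal F(S)$, so this preimage is nonempty and $\inf\mathcal L=\inf g<\min_{\overline O}g$. It is a spurious valley.

Suppose that $\mathcal F(S)$ does not have the form (2). By Theorem 1 and Lemma 1(c), some weighted distance has a trap. By Lemma 1(a), we may take the weights rational, and then integer after scaling. They are realized by repeating inputs. The trap survives small changes of the labels, which proves the second assertion and shows that (V) fails.

Property (M) fails as well. If global minimizers exist for all labels, then taking $Y\in\mathcal F(S)$ shows that every member of $\mathcal F(S)$ is attained. Any preimage of the minimizer in the trap is then a local minimizer that is not global.

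Thus either property implies that Theorem 1 and its lemmas apply to every $\mathcal F(S)$. It remains to obtain one network for all $S$.

Let $\kappa\le k$ be the largest dimension of the span of the features of $h_\theta$, as functions on $\mathcal X$. We may assume $\kappa\ge1$. Choose $B\subset\mathcal X$ of size $\kappa$ such that $h_\theta(B)$ has rank $\kappa$ for some $\theta$. For each such $\theta$, let $H_\theta\in\mathbb R^{B\times\mathcal X}$ be the basis of the feature span that equals $I$ on $B$. Let $\mathcal K$ be the affine hull of these bases.

For finite $S\supset B$, the set $K_B$ of $\mathcal F(S)$ is the closure of the restrictions of the $H_\theta$ to $S$. This follows from the continuity of $F\mapsto F_B^\dagger F$ where $F_B$ has rank $\kappa$. By Lemma 5 this set is affine, so it equals the restriction of $\mathcal K$.

Join $b\in B$ to $x\in\mathcal X\setminus B$ if $H_{bx}\ne0$ for some $H\in\mathcal K$. Let $\mathcal X_j$ be the finitely many components that meet $B$. Collect the remaining points in one more part, with the zero function space and no features. For matrices in the direction space of $\mathcal K$, let $R_j$ be the span of their columns in $\mathcal X_j$, and let $\Phi_j$ be the span of their rows in $B\cap\mathcal X_j$. Formula (4) then defines a partitioned linear network of width $\kappa$.

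Choose a finite set $S_0\supset B$ that contains paths between all connected pairs in $B$, and enough columns to span every $R_j$. For finite $S\supset S_0$, the components and spaces in Lemma 5 are the restrictions of those just defined, apart from isolated zero columns. So the two architectures have the same output set on $S$. Finally, the output set on any finite $S$ is the closure of the projection of the output set on $S\cup S_0$. The architectures are therefore equivalent. ∎

## Proof of Proposition 2

If $k\ge D$, there is no spurious valley for any output dimension by Venturi et al. (2019, Theorem 7).

Let $k<D$ and $q=k+1$, and suppose that no data set with inputs in $S$ has a spurious valley. By Theorem 2, $\mathcal F(S)$ has the form (2). Here $\kappa=k$, and $\mathcal H=\mathcal P$ in the notation above.

Choose $D$ linearly independent units. The span of any $k$ of them belongs to $\mathcal P$, and these spans have zero intersection. Hence every $E_j$ is zero. Since $\mathcal P$ has more than one member, $0<r_j<\dim V_j$ for some $j$. We can therefore choose $U\in\mathcal P$ with
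$$U_j\subset\Big\{v:\sum_xv_x=0\Big\}.$$

The space $U$ is a limit of $k$-dimensional spaces $\operatorname{row}h_W(S)\in\mathcal P$. The $j$-th component of each of them is spanned by the restrictions of its units to $S_j$, so it contains a nonnegative vector of norm one. By compactness, so does $U_j$. This contradicts the choice of $U_j$. ∎

## Proof of Proposition 3

We use the phase invariance of complex quadratic problems, as in Beck & Eldar (2006). Identify $F$ with $z=f_1+if_2\in\mathbb C^4$ and absorb the weights into the coordinates. The problem is to minimize $|z-y|^2$ subject to $z^*Qz=0$, where $Q$ is Hermitian and invertible.

If $0$ is a local minimizer, then $y$ is orthogonal to all matrices of rank one, so $y=0$. At a local minimizer $z\ne0$ the constraint is regular. Thus there is a real $\mu$ with $(I+\mu Q)z=y$, and the form $I+\mu Q$ is nonnegative on the real hyperplane $\operatorname{Re}(w^*Qz)=0$. Every vector can be moved into this hyperplane by a complex phase, so $I+\mu Q\succeq0$. Hence $z$ minimizes the Lagrangian on $\mathbb C^4$ and is a global minimizer. This proves item 1.

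The set $\mathcal F$ has codimension one and contains every matrix of rank one. A set of the form (2) with these properties is the zero set of a single $2\times2$ determinant in suitable linear coordinates. Such a set is singular along a four-dimensional subspace, whereas $\mathcal F$ is smooth away from $0$. So item 2 fails.

Finally, take four inputs, $\Theta=\mathcal F$ and $h_\theta=\theta$. A spurious valley $\mathcal V\subset\{\mathcal L<\alpha\}$ is open, so it contains a point with $A$ invertible. For this $A$, the set $\{F:(A,A^{-1}F)\in\mathcal V\}$ is a spurious valley of the loss $g$ on $\mathcal F$. For small $\eta>0$, its intersection with $\{g+\eta\|F\|^2<\alpha\}$ is a spurious valley of $g+\eta\|F\|^2$. Up to a constant, this function is a weighted squared distance. It is coercive, so it attains its minimum on the valley, contradicting item 1. ∎

## Proof of Theorem 3

The loss depends only on the projection of the logits onto $\mathbf 1^\perp\subset\mathbb R^n$. Identify this space isometrically with $\mathbb R^q$, where $q=n-1>k$. On a finite set $S$, the projected logits have closure $\mathcal F(S)$.

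For weights $c$ and positive probability vectors $\pi_x$, consider
$$g(F)=\sum_xc_x\Big(\log\sum_ae^{F_{ax}}-\langle\pi_x,F_x\rangle\Big).$$
For rational $c$ and $\pi$, this is a positive multiple of the loss of a data set. By Lemma 1(a) and the first paragraph of the proof of Theorem 2, no such $g$, rational or not, has a trap on $\mathcal F(S)$.

Take $\pi_x=(\mathbf 1+\epsilon Y_x)/n$ with $Y_x\perp\mathbf 1$. Uniformly for bounded $F$ and $Y$,
$$\frac{2n}{\epsilon^2}\big(g(\epsilon F)-g(0)\big)=\|F-Y\|_c^2-\|Y\|_c^2+\frac\epsilon3\chi(F)+O(\epsilon^2),\qquad\chi(F)=\sum_{x,a}c_xF_{ax}^3. \tag{5}$$
Since $\mathcal F(S)$ is a cone, the left side has no trap. By Lemma 1(a), neither has $\|F-Y\|_c^2$. So Theorem 1 applies, and $\mathcal F(S)$ is described by a product $\mathcal P$ of Grassmannians.

Suppose that $\mathcal P$ has more than one member. It then contains a pencil between spaces $E\subset E'$. For the matrix $Y$ of Lemma 3, the set of nearest points is the whole circle (3). On this circle, $\chi$ is a trigonometric polynomial of degree at most three in $\tau=2t$. The coefficient of $e^{3i\tau}$ is
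$$\frac1{64}\Big(\sum_a\hat u_a^3\Big)\Big(\sum_xc_x\hat v_x^3\Big),\qquad\hat u=u_1-iu_2,\quad\hat v=v_1-iv_2 .$$

We make both factors nonzero. For the first, take $\hat u=\sqrt{2/3}\,(1,\zeta,\zeta^2,0,\dots,0)$ with $\zeta=e^{2\pi i/3}$. Its real and imaginary parts are orthonormal and lie in $\mathbf 1^\perp$.

For the second, choose a set $B_0$ of size $\kappa-1$ and two more inputs $x_1,x_2$, so that the restrictions $E\to\mathbb R^{B_0}$ and $E'\to\mathbb R^{B_0\cup\{x_1,x_2\}}$ are isomorphisms. Put weight $1/\eta$ on $B_0$, weight $1$ on $x_1,x_2$, and weight $\eta$ elsewhere. As $\eta\to0$, the $c$-unit vectors $v_1,v_2\in E'$ stay bounded. Their $c$-orthogonality to $E$ forces their entries on $B_0$ to be $O(\eta)$. So only $x_1$ and $x_2$ contribute in the limit to their inner products and to the sum of cubes. Along a subsequence, $(\hat v_{x_1},\hat v_{x_2})\to\xi(1,\pm i)$ with $|\xi|=1$, and the second factor tends to $\xi^3(1\mp i)\ne0$. Fix a small $\eta$ for which it is nonzero.

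Affine functions of $F$ restrict to the trigonometric polynomials of degree at most one in $\tau$. Subtracting one of them from $\chi/3$ leaves a nonzero function $p$ orthogonal to $1$, $\cos\tau$ and $\sin\tau$. By the classical Sturm–Hurwitz argument, $p$ changes sign at least four times: otherwise a combination of these three functions would have the same sign as $p$, contradicting orthogonality.

Thus two points where $p>0$ cut the circle into two arcs, on each of which $p$ has a negative minimum. If the two minima are equal, add a small multiple of $1-\cos(\tau-\tau_0)$, where $\tau_0$ is one of the minimizers. The arc with the larger minimum is now a trap. The affine terms that we have added are obtained in (5) by replacing $Y$ with $Y+\epsilon Y_1$ for a suitable $Y_1$. Lemma 1(b) then gives a trap for $g$, a contradiction.

Hence, for every $S$, the rows of all members of $\mathcal F(S)$ lie in a single space, whose dimension is the largest rank in $\mathcal F(S)$. Choose $\theta_0$ and $B$ such that $h_{\theta_0}(B)$ has the largest possible rank. For every finite $S\supset B$, each feature of $h_\theta$ agrees on $S$ with a function in the span of the features of $h_{\theta_0}$. That function is determined by its values on $B$, so it does not depend on $S$. Therefore $h_\theta=G_\theta h_{\theta_0}$ on all of $\mathcal X$. ∎
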